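# Why Pruning Concentrates: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We study magnitude pruning of a single neuron with a large number of inputs. Koyuncu showed that the share of the squared weights that survives pruning converges to a constant, by proving a concentration theorem for Gamma order statistics. We prove this theorem in a few lines from the law of large numbers and one observation: the sum of the $j$ largest samples increases with $j$, while their average decreases. The proof gives almost sure convergence for every positive continuous distribution with finite mean. The same observation yields an explicit exponential deviation bound. We also give a short derivation of the resulting generalization bound for conditional perceptrons, with a correction that we show to be necessary.

## 1. Introduction

Magnitude pruning reduces the cost of a neural network by deleting its smallest weights [12], and early exit reduces it by stopping once a partial computation is confident [13]. Koyuncu [7] analyzed both mechanisms for a single neuron. The main technical result of that work, [7, Theorem 1], states that the share of a Gamma sample's total carried by a fixed fraction of its largest members converges in probability. The proof conditions on a sample quantile and applies the Berry–Esseen theorem. It requires estimates on the moments of truncated Gamma laws and their derivatives, as well as a central limit theorem for quantiles. The recent extension [8] obtains a convergence rate by the same method.

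The limit itself also follows from classical strong laws for Lorenz curves and linear functions of order statistics [5, 14]. The shortest general proof we know of is Delbaen's [3]. It passes from weak convergence of the empirical measures to almost everywhere convergence of their quantile functions, and then to $L^1$ convergence by Scheffé's lemma. Other routes control the sample quantile [10], the Wasserstein distance to the empirical law [9], or a minimum over all thresholds through the formula of [11].

Closest to our method is the work of Dwork, McSherry, and Talwar [4], extended in [15]. For Gaussian samples, they find the mean of the sum of the largest magnitudes by comparing it with the sum above a fixed threshold, and then apply Gaussian concentration. We borrow this comparison and use the standard fact that the average of the $j$ largest terms decreases with $j$. We claim neither ingredient as new. Our point is that, applied to ratios, they prove the whole theorem. Only three ordinary sample means have to converge. There is no limit theorem for quantiles or empirical measures, no concentration of measure, and no interchange of a limit with an integral or a minimum.

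Section 2 fixes the model. Section 3 states the concentration theorem, and Section 4 applies it to generalization. All proofs appear in the appendices. The proof of the main theorem is Appendix A, which depends on no other result of this paper.

## 2. Pruned and Conditional Perceptrons

We work in the model of [7]. Fix a pruning rate $q\in(0,1)$ and a unit vector $\mathbf w\in\mathbb R^n$, with $n$ large enough that $k\triangleq\lceil qn\rceil<n$. Setting the $k$ entries of smallest magnitude to zero gives the pruned vector $\mathbf w_{\rm p}$. Its normalization $\mathbf w_{\rm ee}\triangleq\mathbf w_{\rm p}/\|\mathbf w_{\rm p}\|$ is the early exit vector.

Let $\sigma$ be the sign function, with $\sigma(0)=1$. Given a threshold $t>0$, the conditional perceptron maps an input $\mathbf x$ to

$$
y_{\rm c}\triangleq\begin{cases}\sigma(\mathbf w_{\rm ee}^T\mathbf x),&|\mathbf w_{\rm ee}^T\mathbf x|\ge t,\\ \sigma(\mathbf w^T\mathbf x),&\text{otherwise.}\end{cases}\tag{1}
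$$

The two branches cost $2(n-k)+1$ and $2n+2$ floating point operations (FLOPs), respectively. An ordinary perceptron costs $2n$.

## 3. The Concentration Theorem for Pruning

Let $G$ be a positive random variable with finite mean and a continuous distribution function. Any Gamma random variable qualifies. Choose $\omega_q$ with $\mathrm P(G\le\omega_q)=q$, and let

$$
\tau_q\triangleq\frac{\mathrm E[G\,\mathbf 1\{G>\omega_q\}]}{\mathrm E[G]}
=\left(1+\frac{q\,\mathrm E[G\mid G\le\omega_q]}{(1-q)\,\mathrm E[G\mid G\ge\omega_q]}\right)^{-1}.\tag{2}
$$

The second expression, which is the one used in [7], comes from splitting $\mathrm E[G]$ at $\omega_q$.

**Theorem 1** *Let $G_1,G_2,\ldots$ be independent copies of $G$, and write $G_{(1)}\le\cdots\le G_{(n)}$ for the first $n$ of them in increasing order. As $n\to\infty$,*

$$
\Xi_n\triangleq\frac{G_{(\lceil qn\rceil+1)}+\cdots+G_{(n)}}{G_1+\cdots+G_n}\longrightarrow\tau_q\quad\text{almost surely.}\tag{3}
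$$

This contains [7, Theorem 1] for every shape, scale, and pruning rate. The inequality that proves it also gives a rate.

**Proposition 2** *Let $G$ be Gamma with shape $s>0$ and any scale. For $0<\eta\le1$ and $n\ge 6/((1-q)\eta)$,*

$$
\mathrm P(|\Xi_n-\tau_q|\ge\eta)\le2\exp\left(-\frac{(1-q)^2n\eta^2}{8}\right)+2\exp\left(-\frac{sn\eta^2}{16(s+2)}\right).\tag{4}
$$

The bound in [8] has the form $Cn^{-1/2}+4e^{-cn\eta^2}$, for small $\eta$ and $n\ge C'/\eta$. Proposition 2 implies that bound and removes its $n^{-1/2}$ term.

In the next corollary and in all results on perceptrons, $\tau_q$ refers to the Gamma law with shape $\frac12$ and scale $2$.

**Corollary 3** *If $\mathbf W$ is uniform on the unit sphere of $\mathbb R^n$, then $\mathbf W^T\mathbf W_{\rm p}\to\tau_q$ and $\mathbf W^T\mathbf W_{\rm ee}\to\sqrt{\tau_q}$ in probability.*

## 4. Generalization Bounds for Conditional Perceptrons

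We now turn to the application for which Theorem 1 was developed.

### 4.1. The Learning Model

Let the student $\mathbf W$ and the teacher $\mathbf T$ be random unit vectors, and let $\mathbf X\sim N(\mathbf 0,\mathbf I_n)$ be an independent test input. As in [7, Appendix C], we assume that $\mathbf W$ is uniform on the sphere and that

$$
\tfrac1\pi\arccos\mathbf W^T\mathbf T\to\bar\epsilon_{\rm uc}\quad\text{in probability}\tag{5}
$$

for a constant $\bar\epsilon_{\rm uc}$. For the maximum margin student with isotropic data and teacher, uniformity follows from symmetry, and (5) is the self-averaging property that [7] takes from [1].

Let $\epsilon_{\rm uc}$ and $\epsilon_{\rm c}$ be the probabilities that the ordinary and the conditional perceptron, respectively, disagree with $\sigma(\mathbf T^T\mathbf X)$. By bounded convergence, $\epsilon_{\rm uc}=\frac1\pi\mathrm E[\arccos\mathbf W^T\mathbf T]\to\bar\epsilon_{\rm uc}$.

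### 4.2. Trading Computation for Accuracy

The local field $\mathbf W_{\rm ee}^T\mathbf X$ has the law of $Z\sim N(0,1)$. The average FLOPs of (1), divided by $2n$, therefore converge to

$$
\bar\mu'_{\rm c}=1-q\,\mathrm P(|Z|\ge t).\tag{6}
$$

Define

$$
\phi\triangleq\arccos\sqrt{\tau_q}+\pi\bar\epsilon_{\rm uc},\qquad\rho\triangleq\cos\phi,\qquad A\triangleq\frac1{2(1-\rho^2)}.
$$

**Theorem 4** *Suppose $0<\epsilon<q$ and $\phi\le\pi/2$. There is a threshold for which $\bar\mu'_{\rm c}=1-\epsilon$ and*

$$
\limsup_{n\to\infty}\epsilon_{\rm c}\le\bar\epsilon_{\rm uc}+\tfrac12\bigl(\sqrt2\,\epsilon/q\bigr)^A.\tag{7}
$$

*If $\epsilon\le q/5$, the factor $\sqrt2$ can be omitted.*

Both hypotheses are implicit in [7]. By (6), no threshold meets the budget unless $\epsilon<q$, and the estimate [7, Eq. (126)] uses $\rho\ge0$.

The excess error is stated as $(\epsilon/q)^A$ in [7, Theorem 3], but a factor $\frac12$ is lost in [7, Eq. (116)]. The later version [8] has $(2\epsilon/q)^A$, which (7) improves. The original form holds for $\epsilon\le q/5$ by Theorem 4, but it does not hold for all budgets.

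**Proposition 5** *Fix a sufficiently small $q$ and let $\epsilon=q/2$. If $\bar\epsilon_{\rm uc}$ is sufficiently small, then every threshold with $\bar\mu'_{\rm c}\le1-\epsilon$ gives $\liminf_{n\to\infty}\epsilon_{\rm c}>\bar\epsilon_{\rm uc}+(\epsilon/q)^A$.*

## Appendix A. Proof of Theorem 1

Let $S_j$ be the sum of the $j$ largest of $G_1,\ldots,G_n$, with $S_0=0$. Let $m=n-\lceil qn\rceil$, which is positive for large $n$, and let $N$ be the number of these samples that exceed $\omega_q$. Then $\Xi_n=S_m/S_n$ and $S_N=\sum_{i=1}^nG_i\mathbf 1\{G_i>\omega_q\}$.

The sum $S_j$ is nondecreasing in $j$, and the average $S_j/j$ is nonincreasing. Hence $S_N/S_m$ lies between $1$ and $N/m$ (trivially so if $N=0$), and

$$
\left|\Xi_n-\frac{S_N}{S_n}\right|=\frac{S_m}{S_n}\left|1-\frac{S_N}{S_m}\right|\le\left|1-\frac Nm\right|.\tag{8}
$$

By the strong law of large numbers, almost surely,

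$$
\frac Nn\to1-q,\qquad\frac{S_N}{n}\to\mathrm E[G\,\mathbf 1\{G>\omega_q\}],\qquad\frac{S_n}{n}\to\mathrm E[G].
$$

Thus $N/m\to1$ and $S_N/S_n\to\tau_q$, and (8) gives $\Xi_n\to\tau_q$. ■

## Appendix B. Proof of Proposition 2

Keep the notation of Appendix A, and let $p=1-q$ and $\delta=\eta/2$. By (8),

$$
\mathrm P(|\Xi_n-\tau_q|\ge\eta)\le\mathrm P(|N-m|\ge\delta m)+\mathrm P(|S_N/S_n-\tau_q|\ge\delta).\tag{9}
$$

**Step 1: The count.** We have $m=\lfloor pn\rfloor$ and $\eta pn\ge6$. If $|N-pn|<\eta pn/4$, then

$$
|N-m|<\eta pn/4+1\le\delta(pn-1)\le\delta m.
$$

The variable $N$ is binomial with parameters $n$ and $p$, so Hoeffding's inequality [6] gives $\mathrm P(|N-pn|\ge nu)\le2e^{-2nu^2}$ for $u>0$. Taking $u=\eta p/4$ bounds the first term on the right of (9) by the first term in (4).

**Step 2: The ratio.** Rescaling $G$ changes neither $S_N/S_n$ nor $\tau_q$, so assume the scale is $1$. The event $S_N/S_n\ge\tau_q+\delta$ says that a sum of $n$ independent copies of

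$$
Y=G\,(\mathbf 1\{G>\omega_q\}-\tau_q-\delta)
$$

is nonnegative. We may assume $\tau_q+\delta\le1$, since the event is otherwise empty. Then $|Y|\le G$ and $\mathrm E[Y]=-s\delta$.

Let $\lambda=\delta/(2(s+2))$. Bernoulli's inequality gives $(1-\lambda)^{s+2}\ge\frac12$, so

$$
\mathrm E[G^2e^{\lambda G}]=s(s+1)(1-\lambda)^{-s-2}\le2s(s+1).
$$

Using $e^x\le1+x+\frac12x^2e^{|x|}$, we obtain

$$
\mathrm E[e^{\lambda Y}]\le1-\lambda s\delta+\lambda^2s(s+1)\le1-\frac{\lambda s\delta}{2}\le\exp\left(-\frac{s\eta^2}{16(s+2)}\right).
$$

By Markov's inequality, the event has probability at most the $n$th power of the right side. The event $S_N/S_n\le\tau_q-\delta$ is empty unless $\tau_q\ge\delta$, in which case the same computation applies to $Y=G\,(\tau_q-\delta-\mathbf 1\{G>\omega_q\})$. Adding the two bounds gives the second term in (4). ■

## Appendix C. Proof of Corollary 3

Write $\mathbf W=\mathbf Z/\|\mathbf Z\|$ with $\mathbf Z\sim N(\mathbf 0,\mathbf I_n)$. The variables $G_i=Z_i^2$ are independent and Gamma with shape $\frac12$ and scale $2$. We have $\mathbf W^T\mathbf W_{\rm p}=\|\mathbf W_{\rm p}\|^2=\Xi_n$ and $\mathbf W^T\mathbf W_{\rm ee}=\sqrt{\Xi_n}$, so Theorem 1 gives both limits. ■

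## Appendix D. Proof of Theorem 4

We keep the error decomposition and the angular triangle inequality of [7], and evaluate the Gaussian probability in polar coordinates, following Craig [2].

**Step 1: The probability of a wrong exit.** Let $\mathbf a,\mathbf b$ be unit vectors at angle $\beta\in[0,\pi]$. Projecting $\mathbf X$ onto a plane containing them, we can write $\mathbf a^T\mathbf X=R\sin U$ and $\mathbf b^T\mathbf X=R\sin(U-\beta)$. Here $U$ is uniform on $[0,2\pi)$ and independent of $R$, and $\mathrm P(R\ge r)=e^{-r^2/2}$. Up to a null event, the signs differ exactly when $U\bmod\pi\in(0,\beta)$. Therefore

$$
\mathrm P\bigl(|\mathbf a^T\mathbf X|\ge t,\ \sigma(\mathbf a^T\mathbf X)\ne\sigma(\mathbf b^T\mathbf X)\bigr)=D_t(\beta)\triangleq\frac1\pi\int_0^\beta e^{-t^2/(2\sin^2u)}\,\mathrm du.\tag{10}
$$

The conditional perceptron errs only if the ordinary perceptron errs or an early exit has the wrong sign. Thus

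$$
\epsilon_{\rm c}\le\epsilon_{\rm uc}+\mathrm E\bigl[D_t(\arccos\mathbf W_{\rm ee}^T\mathbf T)\bigr].
$$

The angle here is at most $\arccos\mathbf W_{\rm ee}^T\mathbf W+\arccos\mathbf W^T\mathbf T$, which tends to $\phi$ in probability by Corollary 3 and (5). The function $D_t$ is bounded, continuous, and increasing, and $0<\phi\le\pi/2$. It follows that

$$
\limsup_{n\to\infty}\epsilon_{\rm c}\le\bar\epsilon_{\rm uc}+D_t(\phi)\le\bar\epsilon_{\rm uc}+\tfrac12e^{-At^2}.\tag{11}
$$

**Step 2: The threshold.** Choose $t$ with $\mathrm P(|Z|\ge t)=\epsilon/q$. Then $\bar\mu'_{\rm c}=1-\epsilon$ by (6), and $e^{-t^2}=\epsilon/(q\,g(t))$, where

$$
g(t)\triangleq e^{t^2}\mathrm P(|Z|\ge t)=\sqrt{\frac2\pi}\int_0^\infty e^{(t-u)^2/2}e^{-u^2}\,\mathrm du\ge\frac1{\sqrt2}.\tag{12}
$$

The equality comes from substituting $z=t+u$ in the Gaussian tail integral, and the inequality from $e^{(t-u)^2/2}\ge1$. Together with (11), this proves (7).

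The integral in (12) also shows that $g$ is convex, and $g(0)=1$. The point $t_0=1.281\ldots$ at which $\mathrm P(|Z|\ge t_0)=\frac15$ satisfies $t_0^2>\ln5$, so $g(t_0)>1$. By convexity, $g(t)>1$ for all $t\ge t_0$, that is, whenever $\epsilon\le q/5$. ■

## Appendix E. Proof of Proposition 5

By (6), the budget forces $\mathrm P(|Z|\ge t)\ge\frac12$, so $t<0.675$ and $t^2<0.46$. Let $\psi=\arccos\sqrt{\tau_q}$. By (10) and Corollary 3, the probability that the conditional and ordinary perceptrons disagree tends to $D_t(\psi)$. Whenever they disagree, one of them errs. Hence

$$
\liminf_{n\to\infty}\epsilon_{\rm c}-\bar\epsilon_{\rm uc}\ge D_t(\psi)-2\bar\epsilon_{\rm uc}.\tag{13}
$$

For $u\in[0.9\psi,\psi]$, concavity of the sine gives $\sin u\ge0.9\sin\psi$. Restricting the integral in (10) to this interval yields

$$
D_t(\psi)\ge B\triangleq\frac{\psi}{10\pi}\exp\left(-\frac{0.57}{2\sin^2\psi}\right).
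$$

As $q\to0$, we have $\tau_q\to1$ by (2), and so $\psi\to0$. Since $0.57<\ln2$, it follows that $B>2^{-1/(2\sin^2\psi)}$ for all sufficiently small $q$. Fix such a $q$. As $\bar\epsilon_{\rm uc}\to0$, the exponent $A$ tends to $1/(2\sin^2\psi)$. Thus $B-2\bar\epsilon_{\rm uc}>2^{-A}=(\epsilon/q)^A$ for all sufficiently small $\bar\epsilon_{\rm uc}$, and (13) completes the proof. ■
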